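# Quadratic Convergence for Sparse Multi-Source Tweedie Models under Every $L_1/L_q$ Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract**

Claim data from several sources can be fitted jointly by a Tweedie model with an $L_1/L_q$ penalty. Fontaine, Yang, Qian, Gu and Fan proved that their groupwise proximal gradient algorithm for this model eventually converges linearly when $q\in\{2,\infty\}$. We follow each of their cycles by a pruning step and a bounded number of linear solves, and prove that the objective gap then contracts quadratically. Accuracy $\varepsilon$ is reached in $O(\log\log(1/\varepsilon))$ cycles and matrix–vector products, in place of $O(\log(1/\varepsilon))$. The result holds for every $q\in[1,\infty]$ and every data set. It requires no error bound, no strict complementarity, and neither uniqueness nor existence of a minimizer. A change to the algorithm is necessary: for $2<q<\infty$, the exact worst-case rate of the original method after $r$ cycles is $r^{-q/(q-2)}$.

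**Keywords:** Tweedie model, Sparse group lasso, Groupwise proximal gradient descent, Error bound, Degeneracy, Quadratic convergence

## 1. INTRODUCTION

Claim amounts mix an atom at zero with a long right tail, and Tweedie's compound Poisson model is a standard way to regress them on rating factors. When several portfolios share their factors, Fontaine et al. (2018) fit all of them at once, penalizing the $L_1$ and $L_q$ norms of the coefficients attached to each factor. Their algorithm, MStweedie-GPG, visits the factors cyclically. Their Theorem 1 states that, for $q\in\{2,\infty\}$, the objective gap eventually shrinks by a constant factor in each cycle. Other values of $q$ are left aside, and a minimizer is presupposed, although none exists when one source has no claims.

Linear rates of this kind rest on error bounds (Tseng and Yun, 2009; Zhang et al., 2013). Zhou et al. (2015) showed that the bound holds for $L_1/L_q$ penalties with $q\in[1,2]\cup\{\infty\}$ and can fail for every $q\in(2,\infty)$. Their experiments suggest that standard first-order methods lose linear convergence in the latter range. For least squares, a Hölder-type bound survives there and gives polynomial rates (Lindstrom et al., 2025). Interior-point methods avoid error bounds, but their guarantee is again of order $\log(1/\varepsilon)$ (Nesterov and Nemirovskii, 1994).

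Faster rates are known under further conditions. Proximal Newton methods are superlinear under error bounds (Yue et al., 2019; Mordukhovich et al., 2023), but each step solves another $L_1/L_q$ problem to increasing accuracy. For polyhedral penalties this subproblem is a quadratic program, so a doubly logarithmic count is not new in that case. Newton steps on an identified manifold need only linear algebra, but their analysis assumes a nondegenerate solution (Bareilles et al., 2023; Lee, 2023). The work closest to ours is Wright (2005), who obtains rapid local convergence for degenerate nonlinear programs under a second-order sufficient condition. This suits the dual of the ordinary group lasso. It needs twice differentiable constraints, which the dual lacks when $2<q<\infty$. Finally, semialgebraic problems can be solved with doubly logarithmic dependence on $\varepsilon$, at a cost exponential in the dimension (Renegar, 1992).

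In this paper we obtain a quadratic rate for all $q$ and all data, with constants that are uniform over each sublevel set. The key observation is that, for $q>2$, the objective is too flat only along coordinates that vanish at every solution. Setting small coordinates to zero therefore restores quadratic growth. This pruning can raise the gap from $\Delta$ to order $\Delta^{2/q}$, but $O(\log q)$ Newton steps more than repay the loss. We know of no earlier superlinear guarantee for all $L_1/L_q$ instances with $2<q<\infty$ that uses boundedly many proximal steps and linear solves per iteration.

Several ingredients are borrowed. Thresholding at a power of a residual is due to Facchinei et al. (1998), and cutting at a gap between scales resembles the layering of Vavasis and Ye (1996). Our Newton estimate adapts Li et al. (2004). The separation of observations whose fitted means tend to zero appears in Geyer (2009) and Mukherjee et al. (2013).

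Section 2 sets up the model, and Section 3 presents the algorithm and the main theorem. Section 4 counts the work. Section 5 determines what the original algorithm achieves, and Section 6 concludes. The appendices contain the proofs.

## 2. METHODOLOGY

### 2.1. The Multi-Source Tweedie Objective

There are $K$ sources and $p$ covariates. Write $\mathbf b=(\boldsymbol\beta_0,\ldots,\boldsymbol\beta_p)$, where $\boldsymbol\beta_j=(\beta_j^{(1)},\ldots,\beta_j^{(K)})$ and $\boldsymbol\beta_0$ holds the intercepts. We number the policies of all sources by $i=1,\ldots,n$. Policy $i$ has exposure $w_i>0$, response $y_i\ge0$ and linear predictor $\mathbf x_i^\top\mathbf b$. The vector $\mathbf x_i$ contains a one and the covariates in the positions of its own source, and zeros elsewhere. Let $\mathbf X$ have rows $\mathbf x_i^\top$. For $1<\rho<2$, the negative log-likelihood is

$$\ell(\mathbf b)=\sum_{i=1}^n\psi_i(\mathbf x_i^\top\mathbf b),\qquad \psi_i(\eta)=w_i\left\{\frac{y_ie^{(1-\rho)\eta}}{\rho-1}+\frac{e^{(2-\rho)\eta}}{2-\rho}\right\}.$$

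### 2.2. Penalties

The $L_1/L_q(\alpha)$ penalty is

$$P(\mathbf b)=\lambda\sum_{j=1}^pv_jh(\boldsymbol\beta_j),\qquad h=(1-\alpha)\|\cdot\|_q+\alpha\|\cdot\|_1. \tag{1}$$

We allow all $q\in[1,\infty]$, $\alpha\in[0,1]$ and $\lambda,v_j\ge0$. At no extra cost we treat the larger family

$$P(\mathbf b)=\sum_{m=1}^M\|\mathbf B_m\mathbf b\|_{q_m},\qquad q_m\in[1,\infty], \tag{2}$$

where each $\mathbf B_m\mathbf b$ is a linear function of a single group. This includes hierarchical and fused penalties across sources. Thus $P(\mathbf b)=\sum_jP_j(\boldsymbol\beta_j)$. Put

$$f=\ell+P,\qquad f^*=\inf f,\qquad \Delta(\mathbf b)=f(\mathbf b)-f^*.$$

Let $\bar q$ be the largest of $2$ and the finite $q_m$. Unmarked norms are Euclidean.

Let $\mathcal A$ be the finite list of linear functionals consisting of the rows of every $\mathbf B_m$ and, when $q_m=\infty$, the sums and differences of two rows of $\mathbf B_m$. For (1), these detect zero coefficients and ties in absolute value.

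## 3. ALGORITHM

### 3.1. The Groupwise Proximal Gradient Cycle

Fix $t_{\max}>0$ and $\delta\in(0,1)$. To update group $j$, MStweedie-GPG forms the step $\mathbf d$, supported on that group, with

$$\boldsymbol\beta_j+\mathbf d_j=\operatorname{prox}_{tP_j}\big(\boldsymbol\beta_j-t\nabla_j\ell(\mathbf b)\big).$$

It accepts the first $t\in\{t_{\max},\delta t_{\max},\ldots\}$ for which

$$\ell(\mathbf b+\mathbf d)\le\ell(\mathbf b)+\nabla\ell(\mathbf b)^\top\mathbf d+\|\mathbf d\|^2/(2t). \tag{3}$$

A *cycle* updates $j=0,1,\ldots,p$ in turn.

### 3.2. Refined MStweedie-GPG

The decrease achieved by a cycle indicates how small a coefficient must be to count as zero. Algorithm 1 uses it to select a smooth reduced model. It introduces no new tuning parameter.

---

**Algorithm 1.** One iteration of refined MStweedie-GPG, starting from $\mathbf b$.

1. *Cycle.* Run one cycle to obtain $\tilde{\mathbf b}$, and set $E=f(\mathbf b)-f(\tilde{\mathbf b})$. If $E=0$, stop. If $E\ge1$, return $\tilde{\mathbf b}$.

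2. *Prune.* Put $\theta_l=E^{1/(3\bar q\,8^l)}$. Take the least $l\ge0$ such that no value $|a(\tilde{\mathbf b})|$, $a\in\mathcal A$, lies in $(\theta_l,\theta_{l+1}]$. Set $\omega=\theta_{l+1}$ and
$$\mathcal A_0=\{a\in\mathcal A:|a(\tilde{\mathbf b})|\le\theta_l\},\qquad V=\bigcap_{a\in\mathcal A_0}\ker a,$$
$$\tilde Z=\{i:y_i=0,\ \psi_i(\mathbf x_i^\top\tilde{\mathbf b})\le\theta_0\}.$$
Let $\varphi$ be the restriction of $f$ to $V$, with the loss terms $i\in\tilde Z$ deleted.

3. *Refit.* Set $\mathbf u=\operatorname{Proj}_V\tilde{\mathbf b}$ and $\sigma=\omega^7$. While $\sigma>E$, update
$$\mathbf u\leftarrow\mathbf u-\big(\nabla^2\varphi(\mathbf u)+\sigma^{2/3}\mathbf I\big)^{-1}\nabla\varphi(\mathbf u),\qquad\sigma\leftarrow\sigma^{3/2}.$$
If some $a\in\mathcal A\setminus\mathcal A_0$ ever vanishes at $\mathbf u$, return $\tilde{\mathbf b}$.

4. *Extrapolate.* If $\tilde Z=\emptyset$, put $\mathbf z=\mathbf 0$. Otherwise let $\mathbf z$ be the projection of $\tilde{\mathbf b}$ onto the common kernel of all $\mathbf B_m$ and all $\mathbf x_i^\top$, $i\notin\tilde Z$. Set $\mathbf b'=\mathbf u+3\mathbf z$.

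5. *Test.* Return $\mathbf b'$ if $f(\mathbf b')\le f(\mathbf b)-E/2$, and $\tilde{\mathbf b}$ otherwise.

*Note:* derivatives of $\varphi$ are taken within $V$. They exist wherever no $a\in\mathcal A\setminus\mathcal A_0$ vanishes.

---

Denote the iterates by $\mathbf b^r$, extended as a constant sequence if the algorithm stops. The following theorem is proved in Appendix C.

**Theorem 1.** *Take any data, any penalty (2), and any $F>f^*$. There are $c\in(0,1)$, $C<\infty$ and $r_0<\infty$ such that the following hold for every start with $f(\mathbf b^0)\le F$.*

*(a) For all $r\ge0$,*
$$f(\mathbf b^{r+1})-f^*\le\min\Big\{c\,\big(f(\mathbf b^r)-f^*\big),\ C\,\big(f(\mathbf b^r)-f^*\big)^2\Big\}.$$

*(b) Step 3 never solves more than $4+2\log_2\bar q+6|\mathcal A|$ linear systems. From iteration $r_0$ on, $V$ stays fixed and Step 3 solves at most $4+2\log_2\bar q$ systems.*

*(c) For $\varepsilon\le1/e$, we have $f(\mathbf b^r)-f^*\le\varepsilon$ whenever $r\ge r_0+\log_2\log(1/\varepsilon)$.*

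The first bound in (a) is the inequality of Fontaine et al., now for every $q$, every data set and every $r$. The second raises its order from one to two.

### 3.3. $L_1/L_q(\alpha)$ Regularization for All $q$

Fontaine et al. restrict $q$ because they derive the proximal map of $h$ from a result on tree-structured norms. Their formula is valid without the restriction. This is an instance of the criterion of Yu (2013), and we verify it in Appendix A.

**Lemma 1.** *Let $S(\cdot,\tau)$ denote soft-thresholding at level $\tau$. For every $q\in[1,\infty]$,*
$$\operatorname{prox}_{\tau h}(\mathbf u)=\operatorname{prox}_{(1-\alpha)\tau\|\cdot\|_q}\big(S(\mathbf u,\alpha\tau)\big).$$

For $q\notin\{1,2,\infty\}$, the remaining map reduces to scalar equations (Liu and Ye, 2010). As in the original theorem, we treat proximal maps as exact.

## 4. IMPLEMENTATION

Consider penalty (1), and let $s$ be the eventual dimension of $V$. When $f$ has a minimizer, Lemma 5 shows that $s$ is at most the number of coefficients that are unpenalized or nonzero at one particular minimizer.

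No Hessian needs to be stored. Projection onto $V$ sets coefficients to zero and averages tied ones with signs. The Hessian of the penalty is diagonal plus rank one in each group. Multiplying by $\nabla^2\varphi$ therefore takes one product with $\mathbf X$ and one with $\mathbf X^\top$, each costing $O(np)$ operations, the order of a cycle without backtracking.

In exact arithmetic, conjugate gradients solve a positive definite system of order $s$ in at most $s$ steps (Hestenes and Stiefel, 1952). Step 4 is a least squares problem in at most $s$ unpenalized coefficients and has the same bound. Theorem 1 thus gives the following count.

**Corollary 1.** *For penalty (1) and $\varepsilon\le1/e$, accuracy $\varepsilon$ is reached with at most $r_0+\lceil\log_2\log(1/\varepsilon)\rceil$ cycles and*
$$C_0+C_1\,s\,\log\bar q\;\log\log(1/\varepsilon)$$
*further products with $\mathbf X$ or $\mathbf X^\top$. Here $C_1$ is an absolute constant and $C_0$ does not depend on $\varepsilon$.*

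The conditioning of the problem enters these counts only through the additive terms $r_0$ and $C_0$. In the linear rate, it multiplies $\log(1/\varepsilon)$.

## 5. COMPARISON WITH THE ORIGINAL ALGORITHM

The next theorem, proved in Appendix D, describes what cycles alone achieve.

**Theorem 2.** *Let $\Delta_r$ be the gap after $r$ cycles of the original MStweedie-GPG.*

*(a) Always $\Delta_r=O(1/r)$. If $f$ has no minimizer, then $\Delta_r$ is not $O(r^{-1-\gamma})$ for any $\gamma>0$.*

*(b) Suppose $f$ has a minimizer. If $\bar q=2$, then $\Delta_{r+1}\le c\Delta_r$ for some $c<1$ and all $r$. If $\bar q>2$, then $\Delta_r=O(r^{-\bar q/(\bar q-2)})$.*

*(c) For each $q\in(2,\infty)$ there is an instance of (1) with $K=p=2$ for which $\Delta_r=\Theta(r^{-q/(q-2)})$ on a nonempty open set of starts, whenever $t_{\max}\le1/3$.*

*(d) Fix $q$, $\alpha$ and positive weights $v_j$ in (1). For Lebesgue almost every array of covariates, the linear rate holds for every $\lambda>0$ and every response vector with both a zero and a positive entry in each source.*

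The upper bounds in (a) and (b) follow the established arguments cited in Section 1. Part (c) confirms the slowdown observed by Zhou et al. (2015) and gives its exponent. Part (d) extends the original theorem to all $q$ for continuous designs, but does not cover dummy-coded rating factors. Table 1 collects the bounds for arbitrary designs.

**Table 1.** *Order of the number of cycles and matrix–vector products needed for accuracy $\varepsilon$ on a fixed instance.*

| Setting | Original | Refined |
|---|---|---|
| Minimizer exists, $q\in[1,2]\cup\{\infty\}$ | $\log(1/\varepsilon)$ | $\log\log(1/\varepsilon)$ |
| Minimizer exists, $2<q<\infty$ | $\varepsilon^{-(q-2)/q}$, sharp | $\log\log(1/\varepsilon)$ |
| No minimizer | $\varepsilon^{-1}$, sharp exponent | $\log\log(1/\varepsilon)$ |

## 6. CONCLUSION

Pruning and refitting turn MStweedie-GPG into a quadratically convergent method for every $L_1/L_q(\alpha)$ penalty and every data set, including those on which the original method is sublinear. The result has two limitations. As in the original theorem, the constants depend on the instance and are not estimated, so $r_0$ may be large. The work count also assumes exact arithmetic and exact proximal maps, and we make no claim about floating-point running times.

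## APPENDICES

Write $\mathcal L=\{f\le F\}$. The letters $c,C$ denote positive constants that may change between occurrences. They may depend on the data, the penalty, $F$, $t_{\max}$ and $\delta$, but not on the point of $\mathcal L$ under consideration.

We use the bound of Hoffman (1952) in the following form. If $Q_1,\ldots,Q_J$ are polyhedra, $\mathbf M_1,\ldots,\mathbf M_J$ are matrices, and $Q=\{\mathbf b:\mathbf M_j\mathbf b\in Q_j\text{ for all }j\}$ is nonempty, then
$$\operatorname{dist}(\mathbf b,Q)\le C\sum_j\operatorname{dist}(\mathbf M_j\mathbf b,Q_j)\quad\text{for all }\mathbf b.$$

### Appendix A. Proximal Steps and Recession Directions

*Proof of Lemma 1.* Let $\mathbf u'=S(\mathbf u,\alpha\tau)$, and let $\mathbf u''$ be its image under the $L_q$ proximal map. Each $u''_k$ is zero or has the sign of $u'_k$, since otherwise replacing it by zero would lower the proximal objective. Hence $\partial\|\mathbf u'\|_1\subseteq\partial\|\mathbf u''\|_1$, and
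$$\mathbf u-\mathbf u''=(\mathbf u-\mathbf u')+(\mathbf u'-\mathbf u'')\in\alpha\tau\,\partial\|\mathbf u''\|_1+(1-\alpha)\tau\,\partial\|\mathbf u''\|_q.$$
This is the optimality condition for $\operatorname{prox}_{\tau h}(\mathbf u)$. ∎

To handle an unattained infimum, define
$$\mathcal C=\{\mathbf z:\ \mathbf B_m\mathbf z=\mathbf 0\ \forall m,\quad\mathbf x_i^\top\mathbf z\le0\ \forall i,\quad\mathbf x_i^\top\mathbf z=0\text{ if }y_i>0\},$$
$$Z=\{i:\mathbf x_i^\top\mathbf z<0\text{ for some }\mathbf z\in\mathcal C\},\qquad N=\{\mathbf z:\ \mathbf B_m\mathbf z=\mathbf 0\ \forall m,\quad\mathbf x_i^\top\mathbf z=0\ \forall i\notin Z\}.$$
Note that $y_i=0$ for $i\in Z$. Let $\ell^\circ$ and $f^\circ$ be $\ell$ and $f$ with the terms $i\in Z$ deleted. Both are invariant under translation by $N$. Call a set *bounded modulo $N$* if its projection onto $N^\perp$ is bounded.

**Lemma 2.** *Some $\bar{\mathbf z}\in N$ has $\mathbf x_i^\top\bar{\mathbf z}\le-1$ for all $i\in Z$. Every sublevel set of $f^\circ$, and hence $\mathcal L$, is bounded modulo $N$. The set $\mathcal S=\arg\min f^\circ$ is nonempty, and $\min f^\circ=f^*$.*

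*Proof.* Add up one suitably scaled vector of $\mathcal C$ for each $i\in Z$. This gives $\bar{\mathbf z}\in\mathcal C\subseteq N$. As $t\to\infty$, $f(\mathbf b+t\bar{\mathbf z})\to f^\circ(\mathbf b)$. Since $f^\circ\le f$, the two infima agree.

Suppose $f^\circ(\mathbf b)\le F'$. For large $t$, the point $\mathbf b+t\bar{\mathbf z}$ lies in $\{f\le F'+1\}$. All terms of $f$ are nonnegative, so for some $R=R(F')$ this set is contained in the polyhedron
$$\{\mathbf b:\ \|\mathbf B_m\mathbf b\|_\infty\le R\ \forall m,\quad\mathbf x_i^\top\mathbf b\le R\ \forall i,\quad\mathbf x_i^\top\mathbf b\ge-R\text{ if }y_i>0\}.$$
This polyhedron is the sum of a polytope and its recession cone $\mathcal C\subseteq N$, so it is bounded modulo $N$. The minimum of $f^\circ$ is therefore attained on $N^\perp$. ∎

In particular, the gap is a sum of nonnegative terms:
$$\Delta(\mathbf b)=\big(f^\circ(\mathbf b)-f^*\big)+\sum_{i\in Z}\psi_i(\mathbf x_i^\top\mathbf b). \tag{4}$$
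Thus $f$ has a minimizer exactly when $Z=\emptyset$.

**Lemma 3.** *Let a cycle take $\mathbf b\in\mathcal L$ to $\tilde{\mathbf b}$, with decrease $E$. Then $\|\tilde{\mathbf b}-\mathbf b\|^2\le2t_{\max}E$, some $\mathbf g\in\partial f(\tilde{\mathbf b})$ has $\|\mathbf g\|\le C\sqrt E$, and*
$$E\le\Delta(\mathbf b)\le C\sqrt E. \tag{5}$$

*Proof.* We have $0<\psi_i''\le\psi_i$. Hence $\nabla^2\ell\preceq L\mathbf I$ on the convex set $\mathcal L$, with $L=F\|\mathbf X\|^2$.

Consider a trial step $\mathbf d\ne\mathbf 0$ from $\mathbf u\in\mathcal L$. Proximal optimality gives
$$\nabla\ell(\mathbf u)^\top\mathbf d+P(\mathbf u+\mathbf d)-P(\mathbf u)\le-\|\mathbf d\|^2/t. \tag{6}$$
So $\mathbf d$ is a descent direction, and the largest $\tau\in[0,1]$ with $\mathbf u+\tau\mathbf d\in\mathcal L$ is positive. If $t\le1/L$, convexity of $P$ gives
$$f(\mathbf u+\tau\mathbf d)\le f(\mathbf u)-\tau\|\mathbf d\|^2/t+L\tau^2\|\mathbf d\|^2/2<F.$$
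By continuity $\tau=1$, and then (3) holds. Accepted step sizes are therefore at least $t_{\min}=\min(t_{\max},\delta/L)$.

By (3) and (6), each update lowers $f$ by at least $\|\mathbf d\|^2/(2t_{\max})$. Summing over groups proves the first claim. If group $j$ is updated at the point $\mathbf u_j$ with step size $t_j$, put
$$\mathbf g_j=\nabla_j\ell(\tilde{\mathbf b})-\nabla_j\ell(\mathbf u_j)-(\tilde{\boldsymbol\beta}_j-\boldsymbol\beta_j)/t_j.$$
Then $\mathbf g\in\partial f(\tilde{\mathbf b})$ and $\|\mathbf g_j\|\le(L+1/t_{\min})\|\tilde{\mathbf b}-\mathbf b\|$. This proves the second claim.

For $i\in Z$ we have $\psi_i'=(2-\rho)\psi_i$, and $f^\circ$ is constant along $\bar{\mathbf z}$. Therefore
$$(2-\rho)\sum_{i\in Z}\psi_i(\mathbf x_i^\top\tilde{\mathbf b})\le-\mathbf g^\top\bar{\mathbf z}\le C\|\mathbf g\|.$$
Subtracting the gradients of these terms from $\mathbf g$ leaves a subgradient of $f^\circ$ of norm at most $C\|\mathbf g\|$. The distance to $\mathcal S$ is bounded on $\mathcal L$ by Lemma 2, so convexity gives $f^\circ(\tilde{\mathbf b})-f^*\le C\|\mathbf g\|$. By (4), $\Delta(\mathbf b)=E+\Delta(\tilde{\mathbf b})\le E+C\sqrt E$. Since $E\le F$, this proves (5). ∎

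### Appendix B. Growth Before and After Pruning

For $\hat{\mathbf b}\in\mathcal S$, let $V(\hat{\mathbf b})$ be the common kernel of those $a\in\mathcal A$ that vanish at $\hat{\mathbf b}$.

**Lemma 4.** *The set $\mathcal S$ is a polyhedron. For all $\mathbf b$ within distance one of $\mathcal L$ and all $\hat{\mathbf b}\in\mathcal S$,*
$$\operatorname{dist}(\mathbf b,\mathcal S)^{\bar q}\le C\big(f^\circ(\mathbf b)-f^*\big), \tag{7}$$
$$\operatorname{dist}\big(\mathbf b,\mathcal S\cap V(\hat{\mathbf b})\big)^2\le C\big(f^\circ(\mathbf b)-f^*\big)\quad\text{if }\mathbf b\in V(\hat{\mathbf b}). \tag{8}$$
*The constant does not depend on $\hat{\mathbf b}$.*

*Proof.* Fix $\mathbf b^*\in\mathcal S$. There are vectors $\boldsymbol\xi_m$ of dual norm at most one such that
$$\boldsymbol\xi_m^\top\mathbf B_m\mathbf b^*=\|\mathbf B_m\mathbf b^*\|_{q_m},\qquad\nabla\ell^\circ(\mathbf b^*)+\sum_m\mathbf B_m^\top\boldsymbol\xi_m=\mathbf 0.$$
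Put $G_m(\mathbf u)=\|\mathbf u\|_{q_m}-\boldsymbol\xi_m^\top\mathbf u\ge0$ and $R_m=\{G_m=0\}$. Then
$$f^\circ(\mathbf b)-f^*=\big[\ell^\circ(\mathbf b)-\ell^\circ(\mathbf b^*)-\nabla\ell^\circ(\mathbf b^*)^\top(\mathbf b-\mathbf b^*)\big]+\sum_mG_m(\mathbf B_m\mathbf b). \tag{9}$$
Strict convexity of the $\psi_i$ gives
$$\mathcal S=\{\mathbf b:\ \mathbf x_i^\top\mathbf b=\mathbf x_i^\top\mathbf b^*\ \forall i\notin Z,\quad\mathbf B_m\mathbf b\in R_m\ \forall m\}. \tag{10}$$
On the region considered, all $\mathbf B_m\mathbf b$ and all $\mathbf x_i^\top\mathbf b$ with $i\notin Z$ are bounded. So the bracket in (9) is at least $c\sum_{i\notin Z}(\mathbf x_i^\top(\mathbf b-\mathbf b^*))^2$.

We now bound each $G_m$ on bounded sets, dropping the index $m$.

*Case 1: $\boldsymbol\xi$ has dual norm below one.* Then $R=\{\mathbf 0\}$ and $G(\mathbf u)\ge c\|\mathbf u\|$.

*Case 2: $q\in\{1,\infty\}$.* Then $G$ is a maximum of finitely many linear functions. So $R$ is polyhedral, and Hoffman's bound gives $G(\mathbf u)\ge c\operatorname{dist}(\mathbf u,R)$.

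*Case 3: $1<q<\infty$ and $\|\boldsymbol\xi\|_{q'}=1$, where $1/q+1/q'=1$.* Put $\zeta_k=\operatorname{sgn}(\xi_k)|\xi_k|^{q'-1}$. By the equality case of Hölder's inequality, $R$ is the ray through $\boldsymbol\zeta$. For $\|\mathbf u\|_q=1$,
$$G(\mathbf u)=\sum_k\left(\frac{|u_k|^q}{q}+\frac{|\xi_k|^{q'}}{q'}-\xi_ku_k\right).$$
The $k$th summand is nonnegative and vanishes only at $u_k=\zeta_k$. If $\xi_k\ne0$, it has a positive second derivative there, so it is at least $c(u_k-\zeta_k)^2$ on $[-1,1]$. If $\xi_k=0$, it equals $|u_k|^q/q$. By homogeneity, on bounded sets,
$$G(\mathbf u)\ge c\sum_{\xi_k\ne0}\big(u_k-\|\mathbf u\|_q\zeta_k\big)^2+c\sum_{\xi_k=0}|u_k|^q. \tag{11}$$

In every case $R$ is polyhedral and $G\ge c\operatorname{dist}(\cdot,R)^{\bar q}$ on bounded sets. Hoffman's bound applied to (10) proves (7).

Now let $\mathbf b\in V(\hat{\mathbf b})$. In Case 3, $\mathbf B_m\hat{\mathbf b}$ lies on the ray $R_m$, so its $k$th entry vanishes whenever $\xi_k=0$. The same is then true of $\mathbf B_m\mathbf b$, and the second sum in (11) disappears. Hence, in all three cases,
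$$G_m(\mathbf B_m\mathbf b)\ge c\operatorname{dist}(\mathbf B_m\mathbf b,R_m)^2.$$
Apply Hoffman's bound to (10) together with the constraint $\mathbf b\in V(\hat{\mathbf b})$. This system is satisfied by $\hat{\mathbf b}$, and we obtain (8). Only finitely many subspaces $V(\hat{\mathbf b})$ occur, so one constant serves for all. ∎

### Appendix C. Convergence of Refined MStweedie-GPG

**Lemma 5.** *There is $\bar\Delta>0$ with the following property. If $\mathbf b\in\mathcal L$ and $0<\Delta(\mathbf b)\le\bar\Delta$, then Algorithm 1 finds $\tilde Z=Z$ and $V=V(\hat{\mathbf b})$ for some $\hat{\mathbf b}\in\mathcal S$. It returns $\mathbf b'$, and*
$$\Delta(\mathbf b')\le CE^2,\qquad\mathbf b'\in V,\qquad|a(\mathbf b')|\ge\omega/2\quad\text{for }a\in\mathcal A\setminus\mathcal A_0.$$

*Proof.* By (5), $0<E\le\bar\Delta$, and we may assume $E<1$. The intervals $(\theta_l,\theta_{l+1}]$ are disjoint, so Step 2 selects $l\le|\mathcal A|$. Hence $\omega\le\theta_{|\mathcal A|+1}$ tends to zero with $\bar\Delta$, uniformly in $\mathbf b$. Also $\theta_0\le\theta_l=\omega^8$. All inequalities below hold once $\bar\Delta$ is small enough.

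*The deleted observations.* By (4) and (5),
$$\psi_i(\mathbf x_i^\top\tilde{\mathbf b})\le C\sqrt E\le\theta_0\qquad(i\in Z). \tag{12}$$
For $i\notin Z$, the linear predictor is bounded on $\mathcal L$, so $\psi_i\ge c>\theta_0$. Thus $\tilde Z=Z$ and $\varphi=f^\circ|_V$.

*The subspace.* By (5) and (7),
$$\operatorname{dist}(\tilde{\mathbf b},\mathcal S)\le CE^{1/(2\bar q)}\le\theta_0.$$
Some point of $\mathcal S$ therefore has $|a|\le C\omega^8$ for all $a\in\mathcal A_0$.

Every $a\in\mathcal A$ vanishes on $N$, and $\mathcal S\cap N^\perp$ is compact. So if the common kernel of a sublist of $\mathcal A$ misses $\mathcal S$, the maximum of $|a|$ over that sublist has a positive minimum on $\mathcal S$. There are finitely many sublists. It follows that $\mathcal S\cap V\ne\emptyset$ for small $\omega$. Hoffman's bound then gives $\hat{\mathbf b}\in\mathcal S\cap V$ with
$$\|\hat{\mathbf b}-\tilde{\mathbf b}\|\le C\omega^8\le\omega^7. \tag{13}$$

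Let $U=\{\mathbf u\in V:\|\mathbf u-\hat{\mathbf b}\|\le\omega^2\}$. For $a\notin\mathcal A_0$, the choice of $l$ gives $|a(\tilde{\mathbf b})|>\omega$. Hence $a$ has constant sign on $U$ and $|a|\ge\omega/2$ there. In particular, $V=V(\hat{\mathbf b})$.

*Smoothness.* On $U$ the $L_1$ and $L_\infty$ terms are linear, and $\ell^\circ$ has uniformly bounded third derivatives. In a term with $1<q<\infty$, each entry of $\mathbf B_m\mathbf u$ is either identically zero on $U$ or at least $\omega/2$ in absolute value. Discard the zero entries and change signs so that the others, say $\pi_k$, are positive. With $\kappa_k=(\pi_k/\|\boldsymbol\pi\|_q)^{q-1}\le1$,
$$\partial_k\|\boldsymbol\pi\|_q=\kappa_k,\qquad\partial_{k'}\kappa_k=(q-1)\kappa_k\left(\frac{\mathbb 1\{k=k'\}}{\pi_k}-\frac{\kappa_{k'}}{\|\boldsymbol\pi\|_q}\right).$$
One more differentiation bounds the third derivatives by $C\omega^{-2}$. So $\nabla^2\varphi$ is Lipschitz on $U$ with constant $\Gamma=C\omega^{-2}$.

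Write $D(\mathbf u)=\operatorname{dist}(\mathbf u,\mathcal S\cap V)$. Convexity and (8) give, for $\mathbf u\in U$,
$$\varphi(\mathbf u)-f^*\le\|\nabla\varphi(\mathbf u)\|\,D(\mathbf u),\qquad D(\mathbf u)\le C\|\nabla\varphi(\mathbf u)\|. \tag{14}$$

*The Newton steps.* Let $(\mathbf u^\nu,\sigma_\nu)$ be the successive values in Step 3. Since $\sigma_0=\omega^7$, we may assume
$$\Gamma\sigma_0^{1/3}\le1,\qquad\sigma_{\nu+1}\le\sigma_\nu/2,\qquad7\sigma_0\le\omega^2.$$
We prove by induction that
$$D(\mathbf u^\nu)\le\sigma_\nu,\qquad\|\mathbf u^\nu-\hat{\mathbf b}\|\le\sigma_0+2\sum_{\nu'<\nu}\sigma_{\nu'}\le5\sigma_0.$$
For $\nu=0$ this follows from (13), because projection onto $V$ is nonexpansive.

For the inductive step, write $\mathbf u=\mathbf u^\nu$, $\sigma=\sigma_\nu$ and $\mathbf H=\nabla^2\varphi(\mathbf u)\succeq0$. The nearest point $\bar{\mathbf u}\in\mathcal S\cap V$ lies in $U$ and has $\nabla\varphi(\bar{\mathbf u})=\mathbf 0$. Hence
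$$\|\nabla\varphi(\mathbf u)-\mathbf H(\mathbf u-\bar{\mathbf u})\|\le\Gamma\sigma^2/2.$$
Since $\|(\mathbf H+\sigma^{2/3}\mathbf I)^{-1}\mathbf H\|\le1$, the Newton step $\mathbf d$ satisfies
$$\|\mathbf d\|\le\sigma+\sigma^{-2/3}\,\Gamma\sigma^2/2\le2\sigma.$$
Thus $\mathbf u+\mathbf d\in U$. From $\nabla\varphi(\mathbf u)+\mathbf H\mathbf d=-\sigma^{2/3}\mathbf d$ we get
$$\|\nabla\varphi(\mathbf u+\mathbf d)\|\le\sigma^{2/3}\|\mathbf d\|+\Gamma\|\mathbf d\|^2/2\le4\sigma^{5/3}.$$
By (14), both this gradient norm and $D(\mathbf u+\mathbf d)$ are at most $\sigma^{3/2}$. This completes the induction, and shows that Step 3 is never abandoned.

At least one step is taken, since $\sigma_0>E$. The final point therefore has $\|\nabla\varphi(\mathbf u)\|\le E$ and $D(\mathbf u)\le E$. By (14), $f^\circ(\mathbf u)-f^*\le E^2$.

*The extrapolation.* Since $\mathbf z\in N$, adding $3\mathbf z$ changes neither $f^\circ$ nor any $a\in\mathcal A$. If $Z\ne\emptyset$, then $\tilde{\mathbf b}-\mathbf z$ is uniformly bounded by Lemma 2, and $\|\mathbf u-\tilde{\mathbf b}\|\le1$. Hence $\mathbf x_i^\top\mathbf b'\le4\mathbf x_i^\top\tilde{\mathbf b}+C$. For $i\in Z$, the function $\psi_i$ is a single increasing exponential, so (12) gives
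$$\psi_i(\mathbf x_i^\top\mathbf b')\le C\psi_i(\mathbf x_i^\top\tilde{\mathbf b})^4\le CE^2.$$
By (4), $\Delta(\mathbf b')\le CE^2\le E/2\le\Delta(\mathbf b)-E/2$. Step 5 therefore accepts $\mathbf b'$. ∎

**Proof of Theorem 1**

*Proof.* Write $\Delta_r=\Delta(\mathbf b^r)$, and let $E_r$ and $\omega_r$ be the values of $E$ and $\omega$ in iteration $r$. By (5), the algorithm stops only at a minimizer, and all claims are trivial from then on.

(a) Whichever point is returned, (5) gives
$$\Delta_{r+1}\le\Delta_r-E_r/2\le\Delta_r-c_1\Delta_r^2 \tag{15}$$
for some $c_1>0$. In particular, the iterates stay in $\mathcal L$.

If $\Delta_r\le\bar\Delta$, Lemma 5 gives $\Delta_{r+1}\le CE_r^2\le C\Delta_r^2$. Otherwise $\Delta_{r+1}\le\Delta_r\le\Delta_r^2/\bar\Delta$. So the quadratic bound holds for all $r$, with some $C\ge1$.

If $\Delta_r\le1/(2C)$, the quadratic bound gives $\Delta_{r+1}\le\Delta_r/2$. Otherwise (15) gives $\Delta_{r+1}\le(1-c_1/(2C))\Delta_r$. This proves the linear bound.

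(b) Step 3 ends once $(3/2)^\nu\ge\frac{24}{7}\bar q\,8^l$. This takes at most $4+2\log_2\bar q+6l$ steps, and $l\le|\mathcal A|$.

Suppose $\Delta_r$ is small, and let $\mathcal A_0$ be the list selected in iteration $r$. Let $\theta_0,\theta_1$ and $\tilde{\mathbf b}$ refer to iteration $r+1$. Lemma 5 gives $E_{r+1}\le\Delta_{r+1}\le CE_r^2$, so
$$\omega_r\ge E_r^{1/(24\bar q)}\ge cE_{r+1}^{1/(48\bar q)}=c\sqrt{\theta_1}.$$
By Lemma 3, the cycle moves $\mathbf b^{r+1}$ by at most $C\sqrt{E_{r+1}}$. Combining this with Lemma 5,
$$|a(\tilde{\mathbf b})|\le C\sqrt{E_{r+1}}\le\theta_0\quad(a\in\mathcal A_0),$$
$$|a(\tilde{\mathbf b})|\ge c\sqrt{\theta_1}-C\sqrt{E_{r+1}}>\theta_1\quad(a\notin\mathcal A_0).$$
Iteration $r+1$ thus selects $l=0$ and the same $\mathcal A_0$. By (a), $\Delta_r$ is small enough for this from an index that does not depend on the start in $\mathcal L$.

(c) Enlarge $r_0$ so that $C\Delta_{r_0}\le1/e$ for every start in $\mathcal L$. Since $C\Delta_{r+1}\le(C\Delta_r)^2$, we obtain $\Delta_r\le\exp(-2^{r-r_0})$ for $r\ge r_0$. ∎

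### Appendix D. Convergence of the Original MStweedie-GPG

**Proof of Theorem 2**

*Proof.* If a positive sequence satisfies $\Delta_{r+1}\le\Delta_r-c\Delta_r^{1+\gamma}$ with $\gamma>0$, convexity gives $\Delta_{r+1}^{-\gamma}\ge\Delta_r^{-\gamma}+c\gamma$. Hence $\Delta_r=O(r^{-1/\gamma})$. We use this twice.

(a) Inequality (5) gives $\Delta_r=O(1/r)$. Suppose $\Delta_r=O(r^{-1-\gamma})$. By Lemma 3 and the Cauchy–Schwarz inequality,
$$\sum_{R\le r<2R}\|\mathbf b^{r+1}-\mathbf b^r\|\le(2t_{\max}R\,\Delta_R)^{1/2}=O(R^{-\gamma/2}).$$
Summing over dyadic $R$ shows that the iterates converge. Their limit is a minimizer.

(b) Here $f=f^\circ$. Lemma 3 and (7) give
$$\Delta(\tilde{\mathbf b})\le\|\mathbf g\|\operatorname{dist}(\tilde{\mathbf b},\mathcal S)\le C\sqrt E\,\Delta(\tilde{\mathbf b})^{1/\bar q}.$$
Since $\Delta(\mathbf b)=E+\Delta(\tilde{\mathbf b})$ and $E$ is bounded, $E\ge c\Delta(\mathbf b)^{2-2/\bar q}$. Both rates follow.

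(c) Take $\rho=3/2$, $\alpha=0$ and $\lambda=v_j=w_i=1$. Source 1 has covariate vectors $(1,0),(-1,0),(0,1),(0,-1)$ and responses $2,0,2,0$. Source 2 has covariate vectors $(1,-1),(-1,1)$ and responses $1,1$. Write $a_j=\beta_j^{(2)}$, and let $f_1$ be the lasso objective of source 1 alone. Then
$$f=f_1+\sum_{j=1}^2\big(\|\boldsymbol\beta_j\|_q-|\beta_j^{(1)}|\big)+8\cosh\frac{a_0}{2}\cosh\frac{a_1-a_2}{2}. \tag{16}$$

The function $f_1$ is coercive, strictly convex and symmetric in its two slopes. At zero slopes the optimal intercept is zero, and the loss has derivative $-2$ in each slope. The unique minimizer of $f_1$ therefore has equal nonzero slopes. By (16), $f$ has a unique minimizer, at which $a_0=a_1=a_2=0$.

Start in a small sublevel set, with $a_1,a_2>0$. On this set, $\|\boldsymbol\beta_1\|_q$ and $\|\boldsymbol\beta_2\|_q$ are bounded away from zero. Also $\partial\ell/\partial a_j=\kappa\,(a_j-a_{3-j})$ for $j=1,2$, with a factor $\kappa\in(0,3]$ that depends on the point. The update of group $j$ satisfies
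$$a_j^++t\,\frac{\operatorname{sgn}(a_j^+)|a_j^+|^{q-1}}{\|\boldsymbol\beta_j^+\|_q^{q-1}}=(1-t\kappa)a_j+t\kappa\,a_{3-j}.$$
As $t\le1/3$, the right side is at least $\mu=\min(a_1,a_2)$. Thus $a_j^+>0$, and the new minimum obeys $\mu^+\ge\mu-C\mu^{q-1}$.

On a small enough sublevel set this implies $(\mu^+)^{2-q}\le\mu^{2-q}+C$. After $r$ cycles, therefore, $\mu\ge c'r^{-1/(q-2)}$, with $c'>0$ depending on the start. The middle term of (16) gives $\Delta_r\ge c\mu^q$. Together with (b), this proves (c).

(d) Here $Z=\emptyset$. By (b), we may assume $2<q<\infty$ and $\alpha<1$. The dual unit ball of $h$ is
$$\{\boldsymbol\xi:\|S(\boldsymbol\xi,\alpha)\|_{q'}\le1-\alpha\}.$$
Partition it into its interior and finitely many boundary pieces, according to the position of each $\xi_k$ relative to $\pm\alpha$. Each piece is a smooth manifold. Its normal space $T(\boldsymbol\xi)$ is $\{\mathbf 0\}$ in the interior. On the boundary, $T(\boldsymbol\xi)$ is spanned by the coordinate vectors with $|\xi_k|=\alpha$ and by the vector with entries $\operatorname{sgn}(\xi_k)(|\xi_k|-\alpha)_+^{q'-1}$.

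For every $\boldsymbol\xi$ in the ball,
$$h(\mathbf u)-\boldsymbol\xi^\top\mathbf u\ge\big[(1-\alpha)\|\mathbf u\|_q-S(\boldsymbol\xi,\alpha)^\top\mathbf u\big]+\sum_{|\xi_k|<\alpha}(\alpha-|\xi_k|)|u_k|.$$
Apply Case 1 of Lemma 4, or (11), to the bracket. On bounded sets, the right side is then at least $c\operatorname{dist}(\mathbf u,T(\boldsymbol\xi))^2$.

Let $W$ be the space of $\boldsymbol\chi\in\mathbb R^n$ whose entries sum to zero within each source. Let $W'\subset W$ be the open subset on which no source's subvector $\boldsymbol\chi^{(k)}$ vanishes. With $X_j^{(k)}$ denoting covariate $j$ in source $k$, put
$$\boldsymbol\xi_j(\boldsymbol\chi)=\big(X_j^{(k)\top}\boldsymbol\chi^{(k)}/v_j\big)_{k=1}^K,\qquad j=1,\ldots,p.$$
For each $\boldsymbol\chi\in W'$, this is a surjective linear function of the covariates.

We use the transversality theorem (Guillemin and Pollack, 1974): if a smooth family of maps is jointly transversal to a submanifold, then so is almost every member. For almost every array of covariates, the map $\boldsymbol\chi\mapsto(\boldsymbol\xi_j(\boldsymbol\chi))_j$ on $W'$ is therefore transversal to every product of pieces. Fix such an array.

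Take any admissible responses and $\lambda$, and a minimizer $\mathbf b^*$. Put $\chi_i=-\psi_i'(\mathbf x_i^\top\mathbf b^*)/\lambda$. Optimality of the intercepts gives $\boldsymbol\chi\in W$. A zero response has $\psi_i'>0$, so $\boldsymbol\chi\in W'$. Moreover $\boldsymbol\xi_j\in\partial h(\boldsymbol\beta_j^*)$, which by the bound above forces $\boldsymbol\beta_j^*\in T(\boldsymbol\xi_j)$. As in (9), on $\mathcal L$,
$$\Delta(\mathbf b)\ge c\|\mathbf X(\mathbf b-\mathbf b^*)\|^2+c\sum_{j=1}^p\operatorname{dist}\big(\boldsymbol\beta_j-\boldsymbol\beta_j^*,T(\boldsymbol\xi_j)\big)^2.$$

We claim that this quadratic form in $\mathbf b-\mathbf b^*$ is positive definite. Suppose it vanishes at $\mathbf d$. Then $(v_j\mathbf d_j)_{j\ge1}$ is normal to the relevant product of pieces. Also, for every $\boldsymbol\chi'\in W$,
$$\sum_{j=1}^pv_j\mathbf d_j^\top\boldsymbol\xi_j(\boldsymbol\chi')=\boldsymbol\chi'^\top\mathbf X\mathbf d=0.$$
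Transversality forces $\mathbf d_j=\mathbf 0$ for $j\ge1$, and $\mathbf X\mathbf d=\mathbf 0$ then gives $\mathbf d_0=\mathbf 0$.

Hence $\Delta(\mathbf b)\ge c\|\mathbf b-\mathbf b^*\|^2$ on $\mathcal L$. The argument of (b), with exponent $2$ in place of $\bar q$, gives the linear rate. ∎
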